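# Recovering the kernel and potential of an aggregation–diffusion equation from a single planar pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial patterns are often observed only after they have settled, so the interactions behind them must be inferred from the final profile. For periodic aggregation–diffusion models, existing identifiability theorems assume that no Fourier mode is missing from the data. We remove this assumption for isotropic interactions in the plane. For sufficiently smooth radial kernels, including analytic kernels and a dense class of finite-range kernels, every periodic steady state that is not a stripe determines both the kernel and the external potential. A stripe never does. Uniqueness holds among all radial kernels with tails $e^{-a|x|^p}$ and all potentials with Fourier decay $e^{-a|k|^\gamma}$ precisely when $p>2$ and $1/p+1/\gamma<1$. It extends to generic finite-range kernels of Sobolev regularity, and recovery is stable under measurement noise. These results follow from a new property of the equation: a steady state that varies in two directions has an almost full Fourier spectrum, in the sense of growth exponents.

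## 1. Introduction

Aggregation–diffusion equations describe populations whose members move at random, respond to their surroundings, and attract or repel one another at a distance. They are used to model chemotaxis, opinion formation and synchronisation [4], and the freezing of soft particles into cluster crystals [12]. In the plane, their equilibria include spots, honeycombs and stripes. Such patterns are much easier to measure than the interaction kernel and external potential that produce them, and one would like to read the model off the pattern.

This is a deconvolution problem in which the observed density is itself the filter, so any result must control the frequencies that the density fails to carry. For time-dependent data on the torus, Nickl, Pavliotis and Ray [17] assume a polynomial lower bound on every Fourier coefficient of the initial state. Other approaches to trajectory data use data-dependent function spaces [11] or sparsity [3]. For confined equilibria on the line, Amorino et al. [1] use the fact that the Fourier transform of the density is entire, which has no counterpart for periodic patterns. For steady configurations of finitely many particles, Hao, Maggioni and Zhong [7] obtain identifiability up to scale when a data-dependent null space is one-dimensional. Henderson's theorem [5, 9] needs no hypothesis of this kind, but it requires pair correlations in addition to the density.

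Our starting point is the work of Loman, Salmaniw, León Villares, Carrillo and Baker [13] on steady states on the circle. They prove that one profile determines the kernel if the potential is known and none of the Fourier coefficients of the profile vanishes. They also prove that, among $H^2$ functions, one profile cannot determine the kernel and potential together. Their computations show that some equilibria are far more informative than others, which they conjecturally attribute to a richer spectrum. It remains unclear which steady states are informative. Their nonvanishing hypothesis involves infinitely many rapidly decaying coefficients, so no measurement can confirm it, and symmetry can make it false.

We answer this question for smooth isotropic interactions in the plane. The only uninformative steady states are the stripes. Any other periodic steady state, whether stable or not and at any interaction strength, determines the kernel on all of $\mathbb R^2$ together with the potential. We find the exact conditions on the tail and smoothness exponents under which this holds. We also show that minimising the fixed-point loss of [13] recovers both functions as the noise tends to zero.

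The main step is to prove that the spectrum is rich. Along a sequence of radii $R\to\infty$, a steady state that is not a stripe has at least $R^{2-\varepsilon}$ nonzero modes with $|k|\le R$. The closest classical result is the theorem of Fejér and Biernacki, strengthened by Murai [16], that a non-constant entire function of one variable with a sufficiently sparse Taylor series has zeros. A steady state is an exponential and so has no complex zeros. However, it need not be entire, and we need many more modes than a single line of frequencies can supply.

## 2. The aggregation–diffusion equation in the plane

Let $\Lambda\subset\mathbb R^2$ be a lattice, let $\mathbb T=\mathbb R^2/\Lambda$, and let $\Gamma=\{k: k\cdot\Lambda\subset2\pi\mathbb Z\}$ be the dual lattice. We consider $\Lambda$-periodic solutions of

$$\partial_tu=\Delta u+\nabla\cdot\big(u\nabla(W*u+V)\big).\tag{2.1}$$

The potential $V$ is periodic, the kernel $W$ belongs to $L^1(\mathbb R^2)$, and the convolution is over $\mathbb R^2$. The interaction strength is absorbed into $W$. Using the standard fixed-point formulation [4, 13], we call a continuous periodic function $u$ a *steady state* if

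$$u=\mathcal T_{W,V}u:=\frac{\exp(-W*u-V)}{\int_{\mathbb T}\exp(-W*u-V)\,dx}.\tag{2.2}$$

Write $\widetilde g(k)=|\mathbb T|^{-1}\int_{\mathbb T}g\,e^{-ik\cdot x}dx$ and $\widehat W(\xi)=\int_{\mathbb R^2}We^{-i\xi\cdot x}dx$. For a positive density of unit mass, Equation (2.2) is equivalent to

$$\widetilde{\log u}(k)+\widehat W(k)\widetilde u(k)+\widetilde V(k)=0,\qquad k\in\Gamma\setminus\{0\}.\tag{2.3}$$

A periodic function is a *stripe* if it has the form $f(e\cdot x)$. Equivalently, its Fourier support lies on a line through the origin. Constants count as stripes. A non-constant pattern with square or hexagonal symmetry is not a stripe. By Equation (2.3), if $V$ is not a stripe then no steady state is.

For $p,\gamma>1$ and $0<\beta<1$, we use the following linear spaces of real functions:

$$\begin{aligned}
\mathcal K_p&=\Big\{W\text{ radial}:\ \int|W|e^{a|x|^p}dx<\infty\text{ for some }a>0\Big\},\\
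\mathcal V_\gamma&=\Big\{V\text{ periodic with mean zero}:\ \sup_k|\widetilde V(k)|e^{a|k|^\gamma}<\infty\text{ for some }a>0\Big\},\\
\mathcal G_\beta&=\Big\{W\in L^1:\ \sup_\xi|\widehat W(\xi)|e^{|\xi|^\beta}<\infty\Big\},\qquad\mathcal G=\bigcap_{\beta<1}\mathcal G_\beta .
\end{aligned}$$

The class $\mathcal K_p$ restricts only the tails, and contains every integrable radial kernel of finite range. The class $\mathcal V_2$ contains every Gaussian blur of an integrable periodic function of mean zero.

The Gevrey class $\mathcal G$ contains analytic kernels such as $e^{-|x|^4}$, the standard model of a cluster crystal [12]. It also contains a compactly supported radial probability density $\chi$. Following Ingham [10], take $\chi$ to be the density of $\sum_{j\ge2}X_j/(j\log^2j)$, where the $X_j$ are independent and uniform on the unit disc. Then $\widehat\chi(\xi)$ is a product of factors of modulus at most one. For large $|\xi|$, at least $c|\xi|/\log^2|\xi|$ of these have modulus at most $1/e$. Mollifying any integrable kernel with a rescaled copy of $\chi$ therefore gives a kernel in $\mathcal G$.

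Throughout, $c$ and $C$ are positive constants that may depend on the fixed data and exponents, but not on the large parameters $A$, $L$ and $R$.

## 3. Structural identifiability

We first consider exact observation of one steady state.

**Definition 3.1.** Let $u$ be a steady state of $(W,V)\in\mathcal K_p\times\mathcal V_\gamma$. The pair is *structurally identifiable from $u$* if no other pair in $\mathcal K_p\times\mathcal V_\gamma$ has $u$ as a steady state.

The competing kernels need not be smooth or close to $W$. The relevant condition on the exponents is

$$p>2\qquad\text{and}\qquad\frac1p+\frac1\gamma<1.\tag{3.1}$$

**Theorem 3.2.** *Let $p,\gamma>1$. In parts (i)–(iii), let $u$ be a steady state of $(W,V)\in\mathcal K_p\times\mathcal V_\gamma$.*

(i) **Identifiability from every pattern that is not a stripe.** *Assume (3.1). There is $\beta=\beta(p,\gamma)<1$ such that, if $W\in\mathcal G_\beta$ and $u$ is not a stripe, then $(W,V)$ is structurally identifiable from $u$.*

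(ii) **Non-identifiability from stripes.** *If $u$ is a stripe, it is also a steady state of $(W+Q,V)$ for some nonzero, radial, compactly supported $Q\in\mathcal G$.*

(iii) **Sharpness of the exponents.** *If (3.1) fails, then $u$ is also a steady state of a pair $(W+Q,V_1)\in\mathcal K_p\times\mathcal V_\gamma$ with $0\ne Q\in\mathcal G$.*

(iv) **Identifiability for generic rough kernels.** *Assume (3.1). Let $m\ge0$, and let $X$ be the space of real radial $H^m$ functions supported in a fixed closed disc about the origin. There is a dense $G_\delta$ set of $W\in X$ with the following property. For every lattice, every $\kappa\in\mathbb R$ and every $V\in\mathcal V_\gamma$, the pair $(\kappa W,V)$ is structurally identifiable from each of its steady states that is not a stripe.*

For $W\in\mathcal G$, parts (i)–(iii) form a complete classification: identifiability holds if and only if (3.1) holds and $u$ is not a stripe. In particular, when $V=0$, any spontaneously formed periodic array of spots determines such a kernel within $\mathcal K_p$, for any $p>2$.

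The positive statements rest on the next theorem, which is proved in Section 4. It requires neither radial symmetry nor fast decay of $W$.

**Theorem 3.3 (Spectral richness).** *For each $\varepsilon\in(0,1)$ there are $\beta<1$ and $M>1$ with the following property. Let $W\in\mathcal G_\beta$, let $V\in\mathcal V_\gamma$ for some $\gamma>1$, and let $u$ be a steady state that is not a stripe. Then for every sufficiently large $R_0$ there is $R\in[R_0,R_0^M]$ such that the set*

$$S_R=\big\{k\in\Gamma:\ |k|\le R,\ \ |\widetilde u(k)|\ge e^{-R^{1+\varepsilon}}\big\}$$

*has at least $R^{2-\varepsilon}$ elements.*

Both exponents are optimal up to $\varepsilon$. There are only $O(R^2)$ frequencies with $|k|\le R$. Also, $u$ is analytic by Lemma 4.1, so only $O(T^2)$ of its coefficients exceed $e^{-T}$ in modulus.

### 3.1 Proof of Theorem 3.2

As observed in [13], the pairs that share the steady state $u$ with $(W,V)$ are those of the form

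$$(W+Q,\ V-Q*u+\text{constant}).\tag{3.2}$$

Identifiability therefore fails exactly when there is a nonzero $Q\in\mathcal K_p$ such that $Q*u$ lies in $\mathcal V_\gamma$ up to a constant.

#### (i) Identifiability from every pattern that is not a stripe

A radial kernel sees only the lengths $|k|$, so we first show that many frequencies give many separated lengths.

**Lemma 3.4.** *Let $\varepsilon>0$. For large $R$, every interval of length $R^{-10}$ contains $|k|^2$ for at most $R^\varepsilon$ points $k\in\Gamma$ with $|k|\le R$.*

*Proof.* In a basis of $\Gamma$, we have $|k|^2=\alpha_1j_1^2+\alpha_2j_1j_2+\alpha_3j_2^2$ with integers $|j_i|\le CR$. Dirichlet's approximation theorem gives integers $1\le d\le R^9$ and $a_1,a_2,a_3$ with $|d\alpha_i-a_i|\le2R^{-3}$. The integral form $a_1j_1^2+a_2j_1j_2+a_3j_2^2$ is positive definite and differs from $d|k|^2$ by at most $C/R$. It therefore takes a single value $t\le CR^{11}$ on the points in question.

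If $t=0$, there is only one such point. Otherwise, the numbers

$$(2a_1j_1+a_2j_2)+j_2\sqrt{a_2^2-4a_1a_3}$$

are distinct integers of an imaginary quadratic field, each of norm $4a_1t\le CR^{20}$. Such a field has at most six units and at most $\tau(n)$ ideals of norm $n$, where $\tau$ is the divisor function. The bound $\tau(n)=n^{o(1)}$ completes the proof. ∎

The next lemma includes an error term that will be needed in Section 5.

**Lemma 3.5.** *Assume (3.1). There are $\beta<1$ and $M>1$, depending only on $p$ and $\gamma$, with the following property. Let $u$ be a steady state of $(W,V)\in\mathcal G_\beta\times\mathcal V_\gamma$ that is not a stripe, and let $B\ge1$. For every large $R_0$ there is $R\in[R_0,R_0^M]$ such that every radial $Q$ with*

$$\int|Q|e^{|x|^p/B}dx\le B,\qquad|\widehat Q(k)\widetilde u(k)|\le B\big(e^{-|k|^\gamma/B}+e^{-R^2}\big)\quad(k\in\Gamma\setminus\{0\})\tag{3.3}$$

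*satisfies $|\widehat Q(\xi)|\le e^{-R}$ for all $|\xi|\le R$.*

*Proof.* Put $q=p/(p-1)$. Condition (3.1) says that $q<\min(2,\gamma)$. Choose $s>q$ and $\varepsilon>0$ with

$$s+2\varepsilon<2,\qquad s+\varepsilon<\gamma(1-\varepsilon),$$

and take $\beta$, $M$ and $R$ from Theorem 3.3.

Since $Q$ is radial, $\widehat Q(\xi)=f(|\xi|)$, where $f(\zeta)=\int Qe^{-i\zeta x_1}dx$. This function is entire, and Young's inequality gives $|f(\zeta)|\le Be^{C|\zeta|^q}$.

Remove from $S_R$ the $O(R^{2-2\varepsilon})$ points with $|k|<R^{1-\varepsilon}$, and cover $[0,R^2]$ by consecutive intervals of length $R^{-10}$. By Lemma 3.4, the remaining values $|k|^2$ occupy at least $\frac12R^{2-2\varepsilon}$ intervals. Using alternate occupied intervals, we can choose $n=\lceil R^s\rceil$ points of $S_R$ whose lengths $r_1,\dots,r_n\in[R^{1-\varepsilon},R]$ differ pairwise by at least $R^{-12}$. By (3.3),

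$$|f(r_j)|\le Be^{R^{1+\varepsilon}}\big(e^{-R^{\gamma(1-\varepsilon)}/B}+e^{-R^2}\big)\le e^{-R^{s+\varepsilon}}.$$

For $|\zeta|\le R$, Hermite's interpolation formula reads

$$f(\zeta)=\sum_jf(r_j)\prod_{l\ne j}\frac{\zeta-r_l}{r_j-r_l}+\frac1{2\pi i}\oint_{|t|=7R}\ \prod_l\frac{\zeta-r_l}{t-r_l}\ \frac{f(t)}{t-\zeta}\,dt .$$

Hence $|f(\zeta)|\le n(2R^{13})^ne^{-R^{s+\varepsilon}}+2B\,3^{-n}e^{CR^q}$. Since $s>q>1$, this is at most $e^{-R}$ for large $R$. ∎

If the pair (3.2) belongs to $\mathcal K_p\times\mathcal V_\gamma$, then (3.3) holds for some $B$ and every $R$. Letting $R_0\to\infty$ gives $Q=0$. The two potentials then agree, because both have mean zero.

#### (ii) Non-identifiability from stripes

The Fourier support of $u$ lies in $\mathbb Zk_0$ for some nonzero $k_0\in\Gamma$. Put $b=\pi/|k_0|$, and let $Q$ be the convolution of $\chi$ with $(b^2-|x|^2)^{-1/2}\mathbf 1_{|x|<b}$. Then $Q$ is radial and compactly supported, and

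$$\widehat Q(\xi)=2\pi\,\widehat\chi(\xi)\,\frac{\sin(b|\xi|)}{|\xi|}.$$

Thus $0\neq Q\in\mathcal G$, and $\widehat Q$ vanishes on $\mathbb Zk_0\setminus\{0\}$. It follows that $Q*u$ is constant.

#### (iii) Sharpness of the exponents

Suppose first that $p\le2$. At most $Ct$ nonzero points of $\Gamma$ satisfy $|k|^2\le t$. By comparison with the product formula for $\sinh$, the entire function $P(t)=\prod_{k\ne0}(1-t^2/|k|^4)$ satisfies $|P(t)|\le e^{b|t|}$ for some $b>0$. Define $Q$ by $\widehat Q(\xi)=e^{-2b\,\xi\cdot\xi}P(\xi\cdot\xi)$. Then

$$|\widehat Q(\xi+i\eta)|\le e^{-b|\xi|^2+3b|\eta|^2},$$

and shifting the contour in the inversion formula gives $|Q(x)|\le Ce^{-|x|^2/(12b)}$. So $0\neq Q\in\mathcal K_p\cap\mathcal G$, and $Q*u$ is constant. In this case the ambiguity is invisible to every $\Lambda$-periodic density.

Suppose next that $1/p+1/\gamma\ge1$. By the nontriviality theorem for Gelfand–Shilov spaces [6, Chapter IV, §8], there is a nonzero function $g$ on $\mathbb R$ with $|g(t)|\le Ce^{-c|t|^p}$ and $|\widehat g(t)|\le Ce^{-c|t|^\gamma}$. (The same threshold appears in Morgan's uncertainty principle [15].) Let $Q$ be the rotational average of the autocorrelation of $g(x_1)g(x_2)$.

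Then $\widehat Q$ is the rotational average of $|\widehat g(\xi_1)\widehat g(\xi_2)|^2$, so $Q$ is real and nonzero. Moreover, $Q\in\mathcal K_p$ and $|\widehat Q(\xi)|\le Ce^{-c|\xi|^\gamma}$. Hence $Q\in\mathcal G$, and the pair (3.2) is admissible.

#### (iv) Identifiability for generic rough kernels

For $n\in\mathbb N$, let $\mathcal B_n$ be the set of $W\in X$ for which there exist a lattice, a number $|\kappa|\le n$, a potential $V$ of mean zero, a steady state $u$ of $(\kappa W,V)$ and a real radial function $Q$ such that:

- $\Gamma$ has a basis with lengths at most $n$ and determinant at least $1/n$;
- $\|\log u\|_\infty\le n$, and $|\widetilde u(k)|\ge1/n$ at two linearly independent frequencies with $|k|\le n$;
- $Q$ is $n$-Lipschitz, $\|Q\|_\infty=1$, and $\int|Q|e^{|x|^p/n}dx\le n$;
- $|\widetilde V(k)|+|\widehat Q(k)\widetilde u(k)|\le ne^{-|k|^\gamma/n}$ for all $k\ne0$.

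If the conclusion of (iv) fails for $W$, with competing kernel $W_1$, then $W$ lies in some $\mathcal B_n$. Indeed, take $Q$ to be a multiple of $(W_1-\kappa W)*\chi$. This function is nonzero because its Fourier transform is a product of nonzero entire functions.

Each $\mathcal B_n$ is closed. If $W_j\in\mathcal B_n$ converges in $X$, then it converges in $L^1$, so the corresponding steady states are equicontinuous by Equation (2.2). By the Arzelà–Ascoli theorem, we may pass to a subsequence along which the bases and the $\kappa_j$ converge, the $u_j$ and $V_j$ converge locally uniformly, and the $Q_j$ converge uniformly and in $L^1$. Equation (2.2) and all four conditions pass to the limit.

By part (i) and (3.2), $\mathcal B_n$ is disjoint from $\mathcal G$. But $X\cap\mathcal G$ is dense in $X$, since we can contract a kernel slightly and then mollify it with a rescaled copy of $\chi$. Each $\mathcal B_n$ is therefore nowhere dense, and Baire's theorem completes the proof. ∎

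## 4. Spectral richness of steady states

We now prove Theorem 3.3. We continue $\phi=\log u$ to complex arguments and find a point where its Hessian is large in every direction and varies slowly. Near that point, many translates of $u=e^\phi$ are quantitatively linearly independent. This is impossible if $u$ has few significant Fourier modes.

### 4.1 Steady states extend analytically until they blow up

Set $c_k=|\widetilde\phi(k)|=c_{-k}$ and

$$F(y)=\sum_{k\ne0}c_ke^{k\cdot y}\in(0,\infty],\qquad y\in\mathbb R^2.$$

The function $\log F$ is convex. Equation (2.3) gives, for some $a>0$,

$$c_k\le Ce^{-|k|^\beta}|\widetilde u(k)|+Ce^{-a|k|^\gamma},\tag{4.1}$$

so $F(0)<\infty$. Let $w$ be any positive weight with $w(0)=1$ and $w(k+l)\le w(k)w(l)$. Expanding the exponential in $u=e^\phi$ gives

$$\sum_k|\widetilde u(k)|w(k)\le C\exp\Big(\sum_{k\ne0}c_kw(k)\Big),\tag{4.2}$$

with $C$ independent of $w$. Taking $w(k)=e^{k\cdot z}$ and using (4.1), we obtain for all $y,z\in\mathbb R^2$

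$$c_ke^{k\cdot y}\le C\exp\big(-|k|^\beta+k\cdot(y-z)+F(z)\big)+Ce^{-a|k|^\gamma+k\cdot y}.\tag{4.3}$$

The following continuation property is of a type familiar from the theory of solitary waves [2].

**Lemma 4.1.** *The set $\{F<\infty\}$ is open, and $F:\mathbb R^2\to(0,\infty]$ is continuous. For large $A$, the set $\Omega_A=\{F\le A\}$ is compact and convex, lies in the disc $|y|\le C\log A$, and is bounded by the smooth curve $\{F=A\}$.*

*Proof.* Suppose that $F(y)<\infty$, and put

$$f_n(t)=\sum_{k\ne0}c_ke^{k\cdot y+t\min(|k|,n)}.$$

This is finite and continuous in $t\ge0$, and its weight is admissible in (4.2). Let $K\ge1$ and $0\le t\le1/K$. Splitting the sum at $|k|=K$ and using (4.1) and (4.2), we find

$$f_n(t)\le eF(y)+Ce^{-K^\beta}e^{f_n(t)}+C\sum_{|k|>K}e^{-a|k|^\gamma+(|y|+1)|k|}.$$

For $K$ large, independently of $n$, the bound $f_n(t)\le eF(y)+2$ therefore implies $f_n(t)\le eF(y)+1$. Since $f_n(0)=F(y)$, continuity gives $f_n(1/K)\le eF(y)+1$. Letting $n\to\infty$ shows that $F$ is finite within distance $1/K$ of $y$.

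Thus $\{F<\infty\}$ is open, and $F$ is smooth there. By Fatou's lemma, $F$ is lower semicontinuous, so it is also continuous where it is infinite.

Finally, $\phi$ is not a stripe, so $c_k=c_{-k}>0$ for two linearly independent frequencies. This gives $F(y)\ge ce^{c|y|}$. By convexity, $\nabla F\ne0$ on $\{F=A\}$ when $A>F(0)$. ∎

### 4.2 Some curved part of a level set has slow growth

In one variable, Borel's growth lemma supplies radii near which a function grows regularly. Here we need regular growth in all directions, at a point where two independent frequencies contribute to $F$.

**Lemma 4.2.** *Let $0<\alpha<1$ and $\beta=1-\alpha^3/216$. For every large $A_1$, there are $A\in[A_1,A_1^{9/\alpha^2}]$ and $y\in\partial\Omega_A$ such that:*

(a) *the curvature of $\partial\Omega_A$ at $y$ is at least $A^{-2\alpha}$;*

(b) *$F(z)\le A^2$ whenever $|z-y|\le A^{-\alpha}$.*

*Proof.* Put $A_2=A_1^{3/\alpha}$, $A_3=A_2^{3/\alpha}$, $\delta=A_1^{-\alpha}$ and $\ell=\log A_1$. The three sets $\Omega_{A_j}$ have diameter and perimeter at most $C\ell$. Our choice of $\beta$ gives $A_3^{-6(1-\beta)}=\delta^{1/4}$.

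Call a point of $\partial\Omega_{A_j}$ *curved* if the curvature there is at least $\delta^2$. Such points satisfy (a). Given a unit vector $\theta$, the boundary arc whose outward normals lie within angle $\delta$ of $\theta$ has total curvature $2\delta$ and length at most $C\ell$. It therefore contains a curved point $y$, and by convexity

$$\theta\cdot(z-y)\le C\ell\delta\qquad\text{for all }z\in\Omega_{A_j}.\tag{4.4}$$

Suppose, for a contradiction, that (b) fails at every curved point of all three curves.

*Step 1: each failure is caused by a high frequency.* Let $y\in\partial\Omega_{A_j}$ be curved. By continuity, there is $y'$ with $|y'-y|\le A_j^{-\alpha}$ and $F(y')=A_j^2$. The frequencies $|k|\le A_j^\alpha$ contribute at most $eA_j$ to $F(y')$. For $|k|>A_j^\alpha$, the last term of (4.3), evaluated at $y'$, is at most $e^{-|k|}$, because $\gamma>1$ and $|y'|\le C\ell$. Taking $z=y'$ in (4.3) and using $\beta\ge1/2$ then shows that the frequencies $|k|>A_j^6$ contribute at most $1$.

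The remaining $O(A_j^{12})$ terms sum to at least $A_j^2/2$. Hence there is $k$ with

$$A_j^\alpha<|k|\le A_j^6,\qquad c_ke^{k\cdot y'}\ge A_j^{-11}.$$

Set $\theta(y)=k/|k|$. For $z\in\Omega_{A_3}$ we have $c_ke^{k\cdot z}\le A_3$, so $k\cdot(z-y')\le C\ell$. Dividing by $|k|$ gives

$$\theta(y)\cdot(z-y)\le C\ell\delta\qquad\text{for all }z\in\Omega_{A_3}.\tag{4.5}$$

Now let $j\ge2$ and $z\in\Omega_{A_{j-1}}$. Inequality (4.3) gives

$$\tfrac12A_j^{-11}\le C\exp\big(-|k|^\beta+k\cdot(y'-z)+A_{j-1}\big).$$

Since $|k|^\beta\ge A_j^{\alpha/2}=A_{j-1}^{3/2}$, it follows that $k\cdot(y'-z)\ge\frac12|k|^\beta$. Also $|k|^{\beta-1}\ge\delta^{1/4}$, and therefore

$$\theta(y)\cdot(y-z)\ge\tfrac12\delta^{1/4}-\delta\ge\delta^{1/3}\qquad\text{for all }z\in\Omega_{A_{j-1}}.\tag{4.6}$$

Thus, in the direction $\theta(y)$, the level sets have just advanced by a definite amount and can hardly advance any further.

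*Step 2: two failures form a corner.* Choose a curved point $y_1\in\partial\Omega_{A_1}$, and put $\theta_1=\theta(y_1)$. Choose a curved point $y_2\in\partial\Omega_{A_2}$ satisfying (4.4) with $\theta=\theta_1$, and put $\theta_2=\theta(y_2)$. By (4.4)–(4.6),

$$|\theta_1\cdot(y_2-y_1)|\le C\ell\delta,\qquad\theta_2\cdot(y_2-y_1)\ge\delta^{1/3}.$$

Since $|y_2-y_1|\le C\ell$, this forces $|\det(\theta_1,\theta_2)|\ge c\delta^{1/3}/\ell$. Using (4.5) again,

$$\theta_i\cdot(z-y_2)\le C\ell\delta\qquad\text{for }z\in\Omega_{A_3},\quad i=1,2.\tag{4.7}$$

*Step 3: the corner leaves no room for a third failure.* Choose a curved point $y_3\in\partial\Omega_{A_3}$ satisfying (4.4) for the direction of $\theta_1+\theta_2$. Then $(\theta_1+\theta_2)\cdot(y_3-y_2)\ge-C\ell\delta$. Together with (4.7), this gives $|\theta_i\cdot(y_3-y_2)|\le C\ell\delta$ for both $i$. Hence $|y_3-y_2|\le C\ell^2\delta^{2/3}$.

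However, (4.6) gives $|y_3-y_2|\ge\delta^{1/3}$. This is a contradiction for large $A_1$. ∎

Fix $A$ and $y$ as in Lemma 4.2, put $D=A^{2\alpha}$, and define

$$\Phi(z)=\phi(z-iy)=\sum_k\widetilde\phi(k)e^{k\cdot y}e^{ik\cdot z},\qquad h(x)=\frac{\operatorname{Re}\Phi(x)}A\quad(x\in\mathbb T).$$

**Lemma 4.3.** *For large $A$,*

$$\sum_{k\ne0}c_ke^{k\cdot y+2|k|/D}\le CA.\tag{4.8}$$

*Moreover, $\|h\|_{C^5}\le D^8$, and $\max_x|\nabla^2h(x)v|\ge D^{-8}$ for every unit vector $v\in\mathbb R^2$.*

*Proof.* By (b) and the convexity of $\log F$, we have $F\le eA$ within distance $4/D$ of $y$. Adding this bound at the four points $y\pm(4/D,0)$ and $y\pm(0,4/D)$ gives (4.8). Consequently $\|h\|_{C^5}\le CD^5\le D^8$.

Consider the probability weights $\pi_k=c_ke^{k\cdot y}/A$. Let $\mu=\nabla\log F(y)$ be their mean and $\Sigma$ their covariance, and put

$$J=\sum_k\pi_kkk^{\mathsf T}=\Sigma+\mu\mu^{\mathsf T}.$$

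Convexity gives $\mu\cdot y\ge\log A-\log F(0)$, so $|\mu|\ge c$. If $\tau$ is the unit tangent to $\partial\Omega_A$ at $y$, then the curvature there is $\tau^{\mathsf T}\Sigma\tau/|\mu|$. By (a),

$$\det J=\det\Sigma+|\mu|^2\tau^{\mathsf T}\Sigma\tau\ge c/D.$$

By (4.8), $\|J\|\le CD^2$. It follows that $\sum_k\pi_k(k\cdot v)^2\ge cD^{-3}$ for every unit vector $v$.

The frequencies $|k|>D^2$ contribute at most $CD^4e^{-2D}$ to this sum, again by (4.8). There are $O(D^4)$ other frequencies, so one of them satisfies $\pi_k(k\cdot v)^2\ge cD^{-7}$. Since $\phi$ is real, $\widetilde h(k)=\widetilde\phi(k)\cosh(k\cdot y)/A$, and so $|\widetilde h(k)|\ge\pi_k/2$. Therefore

$$\max_x|\nabla^2h(x)v|\ge(k\cdot v)^2|\widetilde h(k)|\ge cD^{-7}\ge D^{-8}.\qquad∎$$

### 4.3 A periodic function far from stripes has a definite Hessian somewhere

Hartman and Nirenberg [8] proved that a complete flat surface in $\mathbb R^3$ is a cylinder. We need a version with polynomial bounds. As in Massey's proof of their theorem [14], we use the fact that the reciprocal of the nonzero curvature is affine along the rulings.

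**Lemma 4.4.** *There is an absolute constant $N$ such that the following holds for all $L\ge L_0(\Lambda)$. Let $h$ be a smooth real function on $\mathbb T$ with $\|h\|_{C^5}\le L$. Suppose that $\max_x|\nabla^2h(x)v|\ge1/L$ for every unit vector $v$. Then $\det\nabla^2h(x_0)\ge L^{-N}$ at some point $x_0$.*

*Proof.* Write $H=\nabla^2h$ and $G=\det H$, and suppose that $G<L^{-N}$ everywhere. Integration by parts gives $\int_{\mathbb T}G=0$, so $\|G\|_{L^1}\le CL^{-N}$. Also $\|G\|_{C^3}\le CL^2$. Mollifying at scale $t=L^{-N/5}$ gives

$$\|G\|_{C^2}\le C\big(t\|G\|_{C^3}+t^{-4}\|G\|_{L^1}\big)\le CL^{2-N/5}.$$

Call a quantity *negligible* if it is $O(L^{K-N/5})$, where $K$ is an absolute constant that does not depend on $N$. Only finitely many such bounds occur below. We choose $N$ so large that all of them are $O(L^{-20})$.

*Step 1: equations along the nearly flat direction.* Let $U=\{x:\|H(x)\|>L^{-10}\}$, with the operator norm. On $U$, let $\lambda$ be the eigenvalue of $H$ of larger modulus. The other eigenvalue $\nu=G/\lambda$ is negligible, so $\rho=\lambda-\nu$ satisfies $|\lambda|/2\le|\rho|\le2|\lambda|$.

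Locally, choose unit eigenvectors $e=(\cos\vartheta,\sin\vartheta)$ for $\nu$ and $n=(-\sin\vartheta,\cos\vartheta)$ for $\lambda$. Because the eigenvalues are separated, the functions $\lambda$, $1/\lambda$, $1/\rho$, $e$ and $n$, and their first two derivatives, are bounded by fixed powers of $L$. Hence the first two derivatives of $\nu$ are also negligible.

Put $b=\partial_e\vartheta$ and $g=\partial_n\vartheta$. We have $H=\nu I+\rho\,nn^{\mathsf T}$, and the symmetry of third derivatives gives $(\partial_eH)n=(\partial_nH)e$. The two components of this identity are

$$\rho b=-\partial_n\nu,\qquad\partial_e\rho=-\rho g-\partial_e\nu .$$

Thus $b$ and its first derivatives are negligible. Applying the commutator $[\partial_e,\partial_n]=-b\,\partial_e-g\,\partial_n$ to $\vartheta$ gives

$$\partial_eg=-g^2-b^2+\partial_nb.$$

For $w=1/\rho$, we obtain $\partial_ew=gw+w^2\partial_e\nu$. When we differentiate again, the terms $\pm g^2w$ cancel, leaving

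$$\partial_e(\partial_ew)=(\partial_nb-b^2)w+gw^2\partial_e\nu+\partial_e(w^2\partial_e\nu).\tag{4.9}$$

The right-hand side is negligible.

*Step 2: the integral curves are long and almost straight.* Let $E=\{x\in\mathbb R^2:\|H(x)\|\ge L^{-2}\}$, which is nonempty by hypothesis. At $x\in E$ we have $|w|\le2L^2$ and $|\partial_ew|=w^2|\partial_e\rho|\le CL^5$.

Follow the unit-speed integral curve of the line field $e$ through $x$. As long as it stays in $U$ and its parameter satisfies $|s|\le L^3$, Equation (4.9) gives $|w|\le CL^8$. Then $\|H\|\ge cL^{-8}>2L^{-10}$. The curve therefore stays in $U$ for all $|s|\le L^3$. Its curvature is $b$, so it has the form

$$x+se(x)+r(s),\qquad|s|\le L^3,$$

with $r$ and $dr/ds$ negligible.

*Step 3: all these curves are almost parallel.* Suppose that $x_1,x_2\in E$, with $e_i=e(x_i)$, satisfy $|\det(e_1,e_2)|\ge L^{-5/2}$. After a lattice translation, $|x_1-x_2|\le C$. The two curves meet if

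$$s_1e_1-s_2e_2=x_2-x_1+r_2(s_2)-r_1(s_1).$$

Inverting the left-hand side gives a fixed-point equation for a continuous map on $[-L^3,L^3]^2$, whose values have norm at most $CL^{5/2}$. Brouwer's theorem provides a solution. At the meeting point, both curves are tangent to the same line field. Hence $\det(e_1,e_2)$ is negligible, which is a contradiction.

Now fix $v=e(x_1)$ for some $x_1\in E$. On $E$, we have $|Hv|\le|\nu|+|\lambda|L^{-5/2}\le CL^{-3/2}$. Outside $E$, we have $|Hv|\le L^{-2}$. This contradicts $\max|Hv|\ge1/L$. ∎

### 4.4 A large Hessian forces many Fourier modes

We can now complete the proof of Theorem 3.3. With $N$ from Lemma 4.4, set

$$\alpha=\frac{\varepsilon}{96N+234},\qquad\beta=1-\frac{\alpha^3}{216},\qquad M=\frac{18}{\alpha^2}.$$

Apply Lemma 4.2 with $A_1=R_0$, and put $R=AD^2$. Then $R\in[R_0,R_0^M]$.

By Lemmas 4.3 and 4.4, with $L=D^8$, there is a real point $x_0$ at which $A\nabla^2h(x_0)$ is definite, with eigenvalues of modulus at least

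$$\sigma:=AD^{-8N-16}.$$

Translating $u$ and $V$ changes none of the moduli $|\widetilde u(k)|$, so we may take $x_0=0$. The complex symmetric matrix $H_0=\nabla^2\Phi(0)$ has real part $A\nabla^2h(0)$. Thus $|\operatorname{Re}(\bar v^{\mathsf T}H_0v)|\ge\sigma|v|^2$ for $v\in\mathbb C^2$, and so $\|H_0^{-1}\|\le1/\sigma$.

By (4.8), we have $|\Phi|\le CA$ and $\|\nabla^3\Phi\|\le CAD^3$ on the tube $|\operatorname{Im}z|\le1/D$. Setting $r=D^{-8N-20}$, we obtain

$$\|\nabla^2\Phi(z)-\nabla^2\Phi(z')\|\le\sigma/8\qquad\text{for }z,z'\in\mathbb C^2,\quad|z|,|z'|\le2r.\tag{4.10}$$

*Step 1: a large matrix of translates is diagonally dominant.* Identify $\mathbb C^2$ with $\mathbb R^4$, and let $z_1,\dots,z_n$ be the points of the grid $10\sigma^{-1/2}\mathbb Z^4$ in the ball $|z|\le r$. Since $A^\varepsilon=D^{48N+117}$,

$$CA^2\ge n\ge c\sigma^2r^4=cA^2D^{-48N-112}\ge A^{2-\varepsilon}D^4\ge R^{2-\varepsilon}.\tag{4.11}$$

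For each $j$, consider the map

$$t\mapsto t-H_0^{-1}\Big(\nabla\Phi(z_j+t)-\nabla\Phi(z_j)-\frac\sigma2\bar z_j\Big)$$

on the ball $|t|\le r$. By (4.10), it has Lipschitz constant at most $1/8$, and it sends $0$ to a point of norm at most $r/2$. It therefore has a fixed point $t_j$ in this ball. Define

$$g_j(z)=\operatorname{Re}\big[\Phi(z+t_j)-\Phi(z)\big]-\frac\sigma4|z|^2,\qquad|z|\le r.$$

By the choice of $t_j$, the real gradient of $g_j$ vanishes at $z_j$. By (4.10), its real Hessian is at most $-(\sigma/4)I$. Hence

$$g_j(z)\le g_j(z_j)-\frac\sigma8|z-z_j|^2.$$

Consider the $n\times n$ matrix

$$Y_{lj}=e^{-\operatorname{Re}\Phi(z_l)-\sigma|z_l|^2/4}\ e^{\Phi(z_l+t_j)}\ e^{-g_j(z_j)}.\tag{4.12}$$

Its entries have modulus $e^{g_j(z_l)-g_j(z_j)}$. The diagonal entries thus have modulus one, while in each row the moduli of the other entries sum to at most

$$\sum_{m\in\mathbb Z^4\setminus\{0\}}e^{-25|m|^2/2}<\frac14.$$

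The two outer factors in (4.12) are at most $e^{CA}$.

*Step 2: the modes outside $S_R$ can be discarded.* On the tube $|\operatorname{Im}z|\le1/D$, we have $e^{\Phi(z)}=\sum_k\widetilde u(k)e^{k\cdot y}e^{ik\cdot z}$. Let $P(z)$ be the part of this sum with $k\in S_R$.

By (4.2) and (4.8), $\sum_k|\widetilde u(k)|e^{k\cdot y+2|k|/D}\le e^{CA}$. The frequencies $|k|>R$ therefore contribute at most $e^{CA-R/D}=e^{CA-AD}$. The other frequencies outside $S_R$ contribute at most $CR^2\exp(-R^{1+\varepsilon}+CR\log A)$. Consequently,

$$|e^{\Phi(z)}-P(z)|\le e^{-AD/2}\qquad\text{for }|\operatorname{Im}z|\le1/D.$$

Replacing $e^\Phi$ by $P$ in (4.12) changes each row by at most $ne^{CA-AD/2}<1/4$ in the $\ell^1$ norm. The new matrix is still strictly diagonally dominant, so it is invertible. It follows that the matrix

$$P(z_l+t_j)=\sum_{k\in S_R}\widetilde u(k)e^{k\cdot y}\,e^{ik\cdot z_l}\,e^{ik\cdot t_j}$$

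has rank $n$. But it is a sum of $\#S_R$ matrices of rank one. By (4.11), $\#S_R\ge n\ge R^{2-\varepsilon}$. This proves Theorem 3.3. ∎

## 5. Practical identifiability from noisy data

In [13], the unknown functions are fitted to an observed profile $v$ by minimising the residual $\|\mathcal T_{W_1,V_1}v-v\|_{L^2}$. We show that, for a pattern that is not a stripe, a small residual forces both fitted functions to be close to the true ones.

**Theorem 5.1.** *Under the hypotheses of Theorem 3.2(i), there is $\omega=\omega(p,\gamma)>0$ with the following property. Fix $B\ge1$, let $\eta>0$ be sufficiently small (depending on $B$, $W$, $V$ and $u$), and put $R_\eta=(\log(1/\eta))^\omega$. Let $(W_1,V_1)\in\mathcal K_p\times\mathcal V_\gamma$ satisfy*

$$\int|W_1|e^{|x|^p/B}dx\le B,\qquad|\widetilde V_1(k)|\le Be^{-|k|^\gamma/B}.\tag{5.1}$$

*Let $v$ be a real periodic function with $\|v\|_\infty\le B$ and*

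$$\|v-u\|_{L^2(\mathbb T)}+\|\mathcal T_{W_1,V_1}v-v\|_{L^2(\mathbb T)}\le\eta .$$

*Then*

$$\sup_{|\xi|\le R_\eta}|\widehat W_1(\xi)-\widehat W(\xi)|\le e^{-R_\eta},\qquad\|V_1-V\|_\infty\le e^{-R_\eta/2}.$$

*If also $\|W_1\|_{H^m}\le B$ for some $m>0$, then $\|W_1-W\|_{L^2(\mathbb R^2)}\le CR_\eta^{-m}$.*

*Proof.* Put $Q=W_1-W$. The functions $u$ and $\mathcal T_{W_1,V_1}v$ are bounded below by a positive constant, so their logarithms differ by at most $C\eta$ in $L^2$. By Equation (2.2),

$$\log u-\log\mathcal T_{W_1,V_1}v=Q*u+(V_1-V)+W_1*(v-u)+\text{constant}.$$

It follows that

$$|\widehat Q(k)\widetilde u(k)+\widetilde V_1(k)-\widetilde V(k)|\le C\eta,\qquad k\ne0.\tag{5.2}$$

Take $\omega=1/(2M)$, with $M$ from Lemma 3.5. Every $R\in[R_\eta,R_\eta^M]$ satisfies $\eta\le e^{-R^2}$, so (3.3) holds with a larger fixed constant in place of $B$. Lemma 3.5 gives the first estimate.

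For the second, sum the Fourier coefficients of $V_1-V$. By (5.2), those with $|k|\le R_\eta$ contribute at most $CR_\eta^2(e^{-R_\eta}+\eta)$. The others contribute at most $e^{-R_\eta}$, because $\gamma>1$. The last estimate follows from Plancherel's theorem, on splitting the integral at $|\xi|=R_\eta$. ∎

The true pair has residual at most $C\|v-u\|_{L^2}$. Suppose that the fit is carried out over a class that contains the true pair, satisfies (5.1) and is bounded in $H^m$. Then any candidate that fits at least as well as the true pair converges to it as the uniformly bounded noise tends to zero in $L^2$.

## 6. Discussion

For smooth isotropic interactions in the plane, the condition for identifiability can be read from the shape of the pattern. A stripe samples the radial Fourier transform of the kernel at only $O(R)$ lengths below $R$, and a finite-range kernel can vanish at all of them. Every other steady state samples it at $R^{2-\varepsilon}$ lengths along a sequence of scales, which is too many for any nonzero kernel in $\mathcal K_p$ with $p>2$. This gives one rigorous form of the link between spectral richness and information content proposed in [13].

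The results also bear on experimental design. A known potential $V\in\mathcal V_\gamma$ that is not a stripe, however weak, makes every steady state identifying. When $V$ is unknown, its separation from $W$ relies on the prior information in (3.1), and Theorem 3.2(iii) shows that these exponents cannot be relaxed.

Three limitations remain. First, the exponent $\beta$ produced by the proof is very close to one. Rougher kernels are covered only generically, so the results do not settle the case of a specific rough kernel such as the top-hat. Second, the argument is two-dimensional. Lemma 4.4 fails in three dimensions, as is shown by $g_1(x_1,x_3)+g_2(x_2,x_3)$ with disjoint supports in $x_3$. Third, the stability estimate is logarithmic and asymptotic, so it proves consistency but does not predict the accuracy at a given noise level.
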